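# BATCHED COMBINATORIAL SEMI-BANDITS BEYOND PSEUDO-REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the reward that a learner actually collects in stochastic combinatorial semi-bandits with batched feedback. Anonymous (2026) showed that $O(\log\log T)$ batches give near-optimal pseudo-regret for nonlinear rewards, in a model where each base arm is independent over time but the rounds need not be jointly independent. We show that, in this model, every policy with such a guarantee can lose an amount of reward nearly linear in the horizon $T$. We then determine the optimal loss. For $m$ base arms, super arms of bounded size, and $M\gtrsim\log\log T$ batches, it is $\widetilde\Theta(\sqrt{mT}+T^{2/3}M^{-1/3})$ with adaptive batch endpoints and $\widetilde\Theta(\sqrt{mT}+T^{3/4}M^{-1/4})$ with fixed endpoints. Thus, already for a coverage problem with four base arms, the batch complexity is $\widetilde\Theta(\sqrt T)$ in the first case and $\widetilde\Theta(T)$ in the second. Our algorithm, `ST-BC`, attains both rates and the optimal tradeoff between the two notions of regret.

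## 1 INTRODUCTION

In a **C**ombinatorial **M**ulti-**A**rmed **B**andit (CMAB), a learner repeatedly selects a *super arm* $S_t$, which is a feasible subset of $m$ *base arms*. It observes the outcomes $Z_i(t)$ of the selected arms and earns a reward $R(S_t,Z(t))$ (Chen et al., 2013). The reward is often nonlinear. For example, an advertiser may be paid when at least one of the selected channels reaches a customer. In such applications, feedback tends to arrive in a few batches.

Anonymous (2026) proposed `SE-BC`, which attains near-optimal pseudo-regret with $O(\log\log T)$ batches, and proved that this many batches are necessary. Their stochastic model is broader than the usual one. Each base arm is independent over time, and its conditional mean given the past is a constant $\mu_i$. The dependence *between* base arms is unrestricted and may itself depend on the past. Two channels can thus keep their individual success rates while the overlap of their audiences responds to earlier events.

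Pseudo-regret credits the learner with $r_{\boldsymbol\mu}(S_t)$, where $r_{\boldsymbol\mu}(S)=\mathbb E[R(S,Z(t))]$ is the expected reward of a *fixed* super arm. In expectation, this credit equals the collected reward if $R$ is linear or the rounds are independent. The model above requires neither. We call the shortfall in collected reward the *reward regret*, and ask:

*Does a batched learner with near-optimal pseudo-regret collect a near-optimal reward?*

One can control the reward regret by treating every super arm as an adversarial arm. The resulting bound is exponential in the size of a super arm and nearly linear in $T$ when batches are few (Esfandiari et al., 2021). It makes no use of the fact that the best super arm can be learned from the base-arm means. Hence our second question:

*What is the smallest reward regret achievable with $M$ batches?*

We answer both questions. Our contributions are the following.

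- We prove that any $M$-batch policy with pseudo-regret $\widetilde O(\sqrt T)$ has reward regret $\widetilde\Omega(T/M)$ on a coverage problem with four base arms. This holds even if every base arm is i.i.d., conditional means are constant, and the outcomes within each round are mutually independent.
- We propose `ST-BC`. For super arms of bounded size, its reward regret is $\widetilde O(\sqrt{mT}+T^{2/3}M^{-1/3})$ on a randomly shifted grid and $\widetilde O(\sqrt{mT}+T^{3/4}M^{-1/4})$ on a fixed grid. For larger super arms, the bounds grow polynomially in their size.
- We prove matching lower bounds for both rates and for the tradeoff between pseudo-regret and reward regret.

For the upper bound, we couple the learner's estimate with an ideal estimate that is independent of all outcomes, and compete with the policy that uses the ideal estimate. For the lower bound, we let the interaction between base arms respond to past noise so that it cancels what the learner has inferred about the means. Table 1 summarizes the results.

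**Table 1:** Guarantees with $M\gtrsim\log\log T$ batches, for bounded super-arm size and smoothness constant. The family of super arms is $\mathcal I$.

| Criterion | Algorithm / Result | Grid | Regret |
|---|---|---|---|
| Pseudo-regret | `SE-BC` (Anonymous, 2026) | Fixed | $\widetilde O(\sqrt{mT})$ |
| Reward regret | `SE-BC` (Section 6) | Fixed | $\widetilde\Omega(T)$ |
| Reward regret | Esfandiari et al. (2021) | Fixed | $\widetilde O(\sqrt{\lvert\mathcal I\rvert T}+TM^{-1/2})$ |
| Reward regret | `ST-BC` and Theorem 2 | Fixed | $\widetilde\Theta(\sqrt{mT}+T^{3/4}M^{-1/4})$ |
| Reward regret | `ST-BC` and Theorem 2 | Adaptive | $\widetilde\Theta(\sqrt{mT}+T^{2/3}M^{-1/3})$ |

## 2 RELATED WORK

Stochastic CMAB is usually analyzed with i.i.d. outcome vectors (Chen et al., 2013; Kveton et al., 2015), in which case the two regrets coincide. Classical bandits then have batch complexity $\Theta(\log\log T)$ (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Kim et al. (2025) and Anonymous (2026) extended this theory to semi-bandits. The latter work is the closest to ours. Its theorems concern pseudo-regret, and our results do not contradict them.

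For adversarial bandits with $K$ arms, Esfandiari et al. (2021) established the rate $\widetilde\Theta(\sqrt{KT}+T/\sqrt M)$ on fixed grids and the lower bound $\Omega(T/M)$ on adaptive grids. They also suggested studying models between the stochastic and adversarial ones. Qiao & Wu (2026) considered grids imposed by the environment. Grünewälder & Khaleghi (2019) showed that data-dependent sampling can distort mixing reward processes. We know of no earlier analysis of the gap between the two regrets when every base arm is i.i.d.

Several of our tools have precedents. Decisions that barely depend on the sample appear in perfect generalization (Cummings et al., 2016) and replicable bandits (Esfandiari et al., 2023). Gibbs sampling and subsampling are standard sources of such stability (McSherry & Talwar, 2007; Kasiviswanathan et al., 2011). Our correction step combines exponential weights over similar experts (McMahan & Streeter, 2009), online gradient ascent (Zinkevich, 2003), a surrogate gain in the spirit of Cutkosky & Orabona (2018), and randomized telescoping sums (Rhee & Glynn, 2015). Our lower bound uses the correlation between an accurate decision and the score of the data. The same correlation underlies the van Trees inequality (Gill & Levit, 1995) and score attacks in privacy (Cai et al., 2023).

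## 3 PROBLEM SETTING

### 3.1 Batched CMAB with semi-bandit feedback

Let $\mathcal I\subseteq2^{[m]}$ be a nonempty family of super arms, each of size at most $k$. The outcomes form a random *table* $\mathbf Z=(Z_i(t))\in[0,1]^{m\times T}$, which is independent of the learner's internal randomness. The reward $R(S,z)\in[0,1]$ depends only on $(z_i)_{i\in S}$. We write $R_t(S)=R(S,Z(t))$.

An $M$-batch policy divides the horizon into at most $M$ consecutive batches. At the start of a batch, it chooses the batch's length and actions from its internal randomness and the feedback of earlier batches. At the end, it observes $Z_i(t)$ for every round $t$ of the batch and every $i\in S_t$. We call this an *adaptive grid*. The grid is *fixed* if its endpoints are deterministic. Actions may be randomized in both cases.

### 3.2 Assumptions and Regret

A *problem* consists of $\mathcal I$, $R$, and functions $r_{\boldsymbol\theta}:\mathcal I\to\mathbb R$ for $\boldsymbol\theta\in[0,1]^m$. The learner knows the problem but not the law of the table.

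**Assumption 1 (Stochastic base arms).** For each $i$, the outcomes $Z_i(1),\dots,Z_i(T)$ are independent with mean $\mu_i$.

**Assumption 2 (Expected reward).** $\mathbb E[R_t(S)]=r_{\boldsymbol\mu}(S)$ for every $S\in\mathcal I$ and $t\in[T]$.

**Assumption 3 (Additive smoothness).** For some known $\kappa\ge1$ and all $S,\boldsymbol\theta,\boldsymbol\theta'$, we have $|r_{\boldsymbol\theta}(S)-r_{\boldsymbol\theta'}(S)|\le\kappa\sum_{i\in S}|\theta_i-\theta_i'|$.

Anonymous (2026) also assumes monotonicity of $r$ and the conditional-mean property
$$\mathbb E[Z_i(t)\mid Z(1),\dots,Z(t-1)]=\mu_i. \tag{1}$$
Our upper bound needs neither, and our lower bound holds with both.

Let $\mathrm{OPT}=\max_Sr_{\boldsymbol\mu}(S)$ and $\Delta(S)=\mathrm{OPT}-r_{\boldsymbol\mu}(S)$. The pseudo-regret and the reward regret are
$$\overline{\mathrm{Reg}}(T)=\mathbb E\sum_{t=1}^T\Delta(S_t),\qquad \mathrm{Reg}(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^TR_t(S_t).$$
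The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $mT$.

**Example 1 (Linear reward).** If $R(S,z)=\frac1k\sum_{i\in S}z_i$ and (1) holds, the two regrets are equal for every policy.

**Example 2 (Two-pair coverage).** Let $\mathcal I=\{\{1,2\},\{3,4\}\}$, $R(S,z)=1-\prod_{i\in S}(1-z_i)$, and $r_{\boldsymbol\theta}(S)=R(S,\boldsymbol\theta)$. Suppose that the first half of the table consists of independent fair bits. Call the pair with more ones in this half the leader, breaking ties at random. In each later round, the leader shows $(Y_t,Y_t)$ and the other pair shows $(Y_t',1-Y_t')$, where $Y_t,Y_t'$ are fresh fair bits.

Assumptions 1–3 and (1) hold, and by symmetry either fixed pair earns $3/4$ per round. Playing the leader in the second half incurs no pseudo-regret, but earns only $1/2$ per round.

## 4 HIGH LEVEL IDEAS

In Example 2, the learner loses reward because its decision depends on the noise in the table. A decision that depends only on $\boldsymbol\mu$ and on independent randomness has no such loss, by Assumption 2. We therefore aim to stay close to an ideal decision of this kind.

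Suppose that we allow pseudo-regret $P$. We may then sample super arms from a Gibbs distribution with inverse temperature about $T/P$. The estimation error of a base arm is about $\sqrt{m/T}$, but most of it comes from the learner's own random choice of sampling times. Only a part of order $1/\sqrt T$ comes from the table. As a result, our distribution is within a factor $1\pm\rho$ of an ideal one, where $\rho\approx\sqrt T/P$.

The remaining loss is at most about $\rho T$. We reduce it by learning a correction of size $\rho$ from the observed rewards. A sequential learner whose correction moves by at most $b$ per round has regret about $\rho^2/b+bT$. With batches of length $D\approx T/M$, there are two ways to use it.

- On a fixed grid, we play the latest available correction. The delay costs $bDT$, and the best choice of $b$ gives regret $\rho T/\sqrt M$.
- On a randomly shifted grid, we extrapolate the available corrections to an unbiased estimate of the current one. This defines a valid distribution when $b\lesssim1/D$, and gives regret about $\rho^2T/M+\rho\sqrt T$.

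Balancing these terms against $P$ gives $T^{3/4}M^{-1/4}$ and $T^{2/3}M^{-1/3}$.

## 5 MAIN RESULTS

### 5.1 The Proposed Algorithm

The algorithm runs in stages, each made of one or more batches. It updates a base distribution between stages and a correction between batches. For $T\ge4$, set
$$\lambda=2\log(2T),\qquad \Lambda=\kappa k+\log|\mathcal I|+\lambda,\qquad L=\lceil\log_2\log_2T\rceil+1,$$
$$P_0=800\Lambda(\Lambda+\sqrt m)\sqrt{\lambda T}.$$
The inputs are $M\in[4L,T]$ and $P\in[P_0,T]$. For a distribution $p$ and a function $f$, we write $p(f)=\sum_Sp(S)f(S)$.

**Stage length.** Let $B_1=\lceil P\rceil$ and $B_{\ell+1}=\lceil2\sqrt{TB_\ell}\rceil$. Stage $\ell$ has $B_\ell$ rounds, except that the terminal stage stops at time $T$. Set $\eta_1=0$ and $\eta_\ell=\Lambda B_\ell/P$ for $\ell\ge2$.

**Base distribution.** For a nonempty $\mathcal C\subseteq\mathcal I$, define distributions on $\mathcal C$ by
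$$p_{\ell,i}^{\boldsymbol\theta,\mathcal C}(S)\propto\exp\big(\eta_\ell r_{\boldsymbol\theta}(S)+6\Lambda\mathbb 1\{i\in S\}\big),\qquad p_\ell^{\boldsymbol\theta,\mathcal C}=\frac1m\sum_{i=1}^mp_{\ell,i}^{\boldsymbol\theta,\mathcal C}. \tag{2}$$
Stage $\ell$ starts with an estimate $\widehat{\boldsymbol\mu}_{\ell-1}$ and an active family $\mathcal C_{\ell-1}$, where $\widehat{\boldsymbol\mu}_0=\mathbf 0$ and $\mathcal C_0=\mathcal I$. Let $\widehat p_i$ and $\widehat p$ be the distributions (2) with these arguments.

Each round receives an independent label $I_t$, equal to $0$ with probability $1/2$ and to each $i\in[m]$ with probability $1/(2m)$. In a *survey round*, where $I_t\ne0$, we draw $S_t\sim\widehat p_{I_t}$. When $I_t=0$, we draw $S_t$ from
$$\widehat p(S)\big(1+2\widetilde f_t(S)-2\widehat p(\widetilde f_t)\big). \tag{3}$$
The correction $\widetilde f_t$ is zero in stage 1 and is defined below for later stages.

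**Estimation from a random subsample.** At the end of a nonterminal stage $\ell$, we assign to each base arm a list of $n_\ell=\lfloor B_\ell/(4m)\rfloor$ rounds of the stage. If every label in $[m]$ occurred at least $n_\ell$ times, the list of arm $i$ is a uniformly random ordered selection of distinct rounds with label $i$. Otherwise, we draw $mn_\ell$ distinct rounds uniformly in order and cut them into $m$ lists.

For each round $t$ on the list of arm $i$, draw a Bernoulli bit with mean $Z_i(t)$, and let $\widehat\mu_{\ell,i}$ be the average of these bits. Arm $i$ is *complete* if $I_t=i$ and $i\in S_t$ for all $t$ on its list. The family $\mathcal C_\ell$ consists of the super arms that contain only complete arms. If there are none, it consists of one arbitrary super arm. The learner can compute $\widehat\mu_{\ell,i}$ for complete arms. By Assumption 3, the other coordinates do not affect the next base distribution.

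**Slow tracking.** Fix a stage $\ell\ge2$ and number its rounds from $1$. Put
$$\rho_\star=\frac{100\Lambda^2\sqrt{\lambda T}}{P},\qquad \rho=\max\Big\{\rho_\star,\frac{P}{8B_\ell}\Big\}\le\frac18 .$$
Let $\mathcal F$ be the set of functions on $\mathcal C_{\ell-1}$ of the form
$$f=p_\ell^{\boldsymbol\theta,\mathcal C_{\ell-1}}/\widehat p-1,\qquad\boldsymbol\theta\in\{0,1/n_{\ell-1},\dots,1\}^m,$$
that satisfy $\|f\|_\infty\le\rho$. This set contains $0$, and $\widehat p(f)=0$ for all $f\in\mathcal F$.

Write $\langle f,g\rangle=\widehat p(fg)$ and $a=\sqrt{m\lambda/T}/(2\rho)$. Let $\bar f_t$ be the average of $f\in\mathcal F$ under weights proportional to $\exp(a\sum_{s<t}y_s(f))$. Starting from $f_1=0$, define recursively
$$\psi_t=\operatorname{sign}(\bar f_t-f_t),\qquad f_{t+1}=\operatorname{clip}_{[-\rho,\rho]}(f_t+b\psi_t),$$
$$y_t(f)=2\,\mathbb 1\{I_t\ne0\}f(S_t)R_t(S_t)-\langle f,\psi_t\rangle. \tag{4}$$
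The sign and clipping operations act pointwise. Only survey feedback enters this recursion.

**Batch grid and extrapolation.** Let $D=\lceil2T/M\rceil$. Stage 1 is a single batch. In a later stage, a batch ends at each round congruent to an offset $U$ modulo $D$, and at the last round. Let $\sigma(t)$ be the last such endpoint before round $t$, or $0$ if there is none.

- *Fixed grid.* Set $U=D$, $b=\rho/\sqrt{DT}$, and $\widetilde f_t=f_{\sigma(t)+1}$.
- *Shifted grid.* Draw a fresh uniform $U\in[D]$ for the stage. Set $b=\min\{\rho/\sqrt T,\,1/(8\lambda D)\}$ and
$$\widetilde f_t=\sum_{s=1}^{\sigma(t)}\max\Big\{1,\frac D{t-s}\Big\}(f_{s+1}-f_s). \tag{5}$$

In both cases, $\widetilde f_t$ is known when the batch containing $t$ begins.

> **Algorithm 1** `ST-BC`: **S**table **T**racking for **B**atched **C**MAB
>
> **Require:** $T$, $M$, $P$, and the grid type. For each stage $\ell=1,2,\dots$:
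>
> 1. Form the base distribution (2). Draw the labels and set the batch endpoints.
> 2. Before each batch, compute its corrections and draw its actions from $\widehat p_{I_t}$ or (3).
> 3. After each batch, if $\ell\ge2$, advance recursion (4) through its rounds.
> 4. If rounds remain after the stage, compute $\widehat{\boldsymbol\mu}_\ell$ and $\mathcal C_\ell$.

### 5.2 Regret Upper Bound

**Theorem 1 (Simultaneous regret bounds).** *Under Assumptions 1–3, let $4L\le M\le T$ and $P_0\le P\le T$. Algorithm 1 uses at most $M$ batches and satisfies*
$$\overline{\mathrm{Reg}}(T)\le9LP,\qquad \mathrm{Reg}(T)\le9LP+L\,\Xi,$$
*where*
$$\Xi=\begin{cases}12\lambda\rho_\star^2\,T/M=O\big(\Lambda^4\lambda^2\,T^2/(MP^2)\big)&\text{on the shifted grid},\\[2pt]3\rho_\star T/\sqrt M=O\big(\Lambda^2\sqrt\lambda\,T^{3/2}/(P\sqrt M)\big)&\text{on the fixed grid}.\end{cases}$$

For $P>T$, every policy satisfies these regret bounds. Since $|\mathcal I|\le(m+1)^k$, we have $\Lambda=\widetilde O(\kappa k)$. Taking the smallest $P\ge P_0$ with $\Xi\le P$ gives the following.

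**Corollary 1 (Reward regret).** *For $4L\le M\le T$, there is an $M$-batch policy with*
$$\mathrm{Reg}(T)=\widetilde O\big(\kappa k\sqrt{mT}+(\kappa k)^2\sqrt T+(\kappa k)^{4/3}T^{2/3}M^{-1/3}\big).$$
*On a fixed grid, the same holds with the last term replaced by $\kappa k\,T^{3/4}M^{-1/4}$.*

Appendix A contains the proof of Theorem 1.

## 6 LOWER BOUND

We prove the lower bound on a narrow class of tables. Let $\mathsf Q_{\boldsymbol\theta}$ be the product Bernoulli law with mean $\boldsymbol\theta$, and take $r_{\boldsymbol\theta}(S)=\mathbb E_{z\sim\mathsf Q_{\boldsymbol\theta}}R(S,z)$. Let $\mathfrak B$ be the class of binary tables for which, for some $\boldsymbol\mu$, property (1) holds and $Z(t)\sim\mathsf Q_{\boldsymbol\mu}$ in every round. In such a table, each base arm is i.i.d. and the outcomes of any single round are mutually independent. Assumptions 1–3 hold with $\kappa=1$.

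A problem has a *nonlinear tie* if there are $\boldsymbol\theta^0\in(0,1)^m$ and $A,A'\in\mathcal I$ such that:

1. the maximizers of $r_{\boldsymbol\theta^0}$ are exactly $A$ and $A'$;
2. the function $r_{\boldsymbol\theta}(A)-r_{\boldsymbol\theta}(A')$ has nonzero gradient at $\boldsymbol\theta^0$;
3. the difference $G=R(A,\cdot)-R(A',\cdot)$ is not affine on $\{0,1\}^m$.

Two-pair coverage has a nonlinear tie at $(\frac12,\frac12,\frac12,\frac12)$.

**Theorem 2 (Lower bound for nonlinear ties).** *For every problem with a nonlinear tie there is a constant $c>0$ with the following property. Consider any $T$ and $M$, and any $M$-batch policy, even one that observes all base arms at the end of each batch. Let $\mathcal R$ and $\overline{\mathcal R}$ be its worst-case reward regret and pseudo-regret over $\mathfrak B$, and let $P\ge\max\{\overline{\mathcal R},\sqrt T\}$. Then*
$$\mathcal R\ge c\max\Big\{\frac{T^{2/3}}{M^{1/3}},\ \frac{T^2}{MP^2}\Big\}.$$
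*If the grid is fixed, then*
$$\mathcal R\ge c\max\Big\{\frac{T^{3/4}}{M^{1/4}},\ \frac{T^{3/2}}{P\sqrt M}\Big\}.$$

The terms involving $P$ match $\Xi$ in Theorem 1. They also answer our first question. On two-pair coverage, `SE-BC` with an exact oracle uses a fixed grid of $L$ batches and has $\overline{\mathcal R}=O(\sqrt{T\log T}\log\log T)$ (Anonymous, 2026, Corollary 1). Its worst-case reward regret is therefore
$$\Omega\Big(\frac{T}{\sqrt{\log T}\,(\log\log T)^{3/2}}\Big).$$

**Corollary 2 (Minimax rates and batch complexity).** *Fix $k\ge2$ and $\kappa\ge1$, and let $4\le m\le T$ and $4L\le M\le T$. In the worst case over problems with these parameters, the minimax reward regret is*
$$\widetilde\Theta\big(\sqrt{mT}+T^{2/3}M^{-1/3}\big)\quad\text{on adaptive grids},$$
$$\widetilde\Theta\big(\sqrt{mT}+T^{3/4}M^{-1/4}\big)\quad\text{on fixed grids}.$$
*Reward regret $\widetilde O(\sqrt{mT})$ thus takes $\widetilde\Theta(1+\sqrt{T/m^3})$ and $\widetilde\Theta(1+T/m^2)$ batches, respectively. The same rates hold if monotonicity and (1) are also assumed.*

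With two super arms, we can say exactly which rewards cause this increase.

**Corollary 3 (Dichotomy).** *Fix a problem with $\mathcal I=\{A,A'\}$ in which $G$ takes both signs on $\{0,1\}^m$, and consider tables in $\mathfrak B$. If $G$ is affine, $O(\log\log T)$ batches suffice for reward regret $\widetilde O(\sqrt T)$. Otherwise, this takes $\widetilde\Theta(\sqrt T)$ batches on adaptive grids and $\widetilde\Theta(T)$ batches on fixed grids.*

Appendix B proves these three statements.

## 7 CONCLUSION

For nonlinear rewards, the doubly logarithmic batch complexity of CMAB does not extend from pseudo-regret to collected reward when only the individual base arms are independent over time. We determined the reward regret of $M$-batch policies, and its tradeoff with pseudo-regret, on both fixed and adaptive grids. A random shift that ignores the data attains the adaptive rate.

Our bounds match up to logarithmic factors when $k$ and $\kappa$ are bounded and $M\ge4L$. We have not determined the optimal dependence on $k$ or the exponents for constant $M$. `ST-BC` enumerates $\mathcal I$ and $\mathcal F$, so it is not computationally efficient. Finally, our hard tables have long-range dependence, and the rates under mixing conditions remain open.

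## A PROOFS FOR THE UPPER BOUND

### A.1 Schedule properties

**Proposition 1 (Stages and batches).** *There are at most $L$ stages and $M$ batches, and $D\le3T/M\le T$. Every nonterminal stage satisfies*
$$B_\ell\ge16m\lambda,\qquad n_\ell\ge\frac{B_\ell}{8m},\qquad 2B_\ell\le B_{\ell+1}\le3\sqrt{TB_\ell},\qquad\eta_{\ell+1}\ge2\eta_\ell .$$

*Proof.* A nonterminal stage has $B_\ell<T$, which gives the last two claims in the display. The first two follow from $B_\ell\ge P\ge P_0^2/T\ge16m\lambda$.

Since $B_{\ell+1}/(4T)\ge\sqrt{B_\ell/(4T)}$, we have $B_L/(4T)\ge(4T)^{-1/\log_2T}\ge1/4$. Hence there are at most $L$ stages. A stage with $N$ rounds has at most $N/D+2$ batches, so the total is at most $T/D+2L\le M$. The bound on $D$ follows from $8\le M\le T$. □

### A.2 An ideal estimate that is independent of the table

**Lemma 1 (Decoupling).** *For each nonterminal stage $\ell$, one can use auxiliary randomness to define $\boldsymbol\mu_\ell^\circ\in\{0,1/n_\ell,\dots,1\}^m$, independent of the entire table $\mathbf Z$, such that the following holds with probability at least $1-(B_\ell/2+5m)e^{-\lambda}$:*
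$$\max\big\{\|\widehat{\boldsymbol\mu}_\ell-\boldsymbol\mu\|_\infty,\ \|\boldsymbol\mu^\circ_\ell-\boldsymbol\mu\|_\infty\big\}\le2\sqrt{\frac{m\lambda}{B_\ell}},\qquad \|\widehat{\boldsymbol\mu}_\ell-\boldsymbol\mu_\ell^\circ\|_\infty\le4\sqrt{\frac\lambda{B_\ell}}+\frac{8m\lambda}{B_\ell}. \tag{6}$$

*Proof.* Drop the index $\ell$. Concatenate the lists into $\tau_1,\dots,\tau_{mn}$. Let $i(j)=\lceil j/n\rceil$ be the arm that owns $\tau_j$, and let $Y_j$ be the corresponding bit. The tuple $(\tau_j)$ is independent of $\mathbf Z$. Its law is invariant under permutations of the stage's rounds, so it is uniform among tuples of distinct rounds.

Let $q_j$ be the average of $Z_{i(j)}(t)$ over the rounds of the stage other than $\tau_1,\dots,\tau_{j-1}$. Draw $V_j$ uniformly from $[0,q_j]$ if $Y_j=1$, and from $(q_j,1]$ otherwise. Given $\mathbf Z$ and $(\tau_{j'},Y_{j'},V_{j'})_{j'<j}$, the bit $Y_j$ has mean $q_j$, so $V_j$ is uniform on $[0,1]$. Thus the $V_j$ are i.i.d. uniform and independent of $\mathbf Z$, and $Y_j=\mathbb 1\{V_j\le q_j\}$. Define
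$$\mu_i^\circ=\frac1n\sum_{j:\,i(j)=i}\mathbb 1\{V_j\le\mu_i\}.$$

Each of $\widehat\mu_i$ and $\mu_i^\circ$ is an average of $n$ independent Bernoulli$(\mu_i)$ bits. For $\widehat\mu_i$, this follows by conditioning on $(\tau_j)$ and using Assumption 1. By Hoeffding's inequality, all $2m$ errors are at most $\sqrt{\lambda/(2n)}$, except with probability $4me^{-\lambda}$.

Put $\beta=\sqrt{\lambda/B}$. Given $(\tau_j)$, each $q_j$ averages at least $B/2$ independent outcomes with mean $\mu_{i(j)}$. Hence $|q_j-\mu_{i(j)}|\le\beta$ for all $j$, except with probability $2mne^{-\lambda}\le Be^{-\lambda}/2$. When these bounds hold,
$$n|\widehat\mu_i-\mu_i^\circ|\le N_i:=\#\{j:i(j)=i,\ |V_j-\mu_i|\le\beta\}.$$
The count $N_i$ is binomial with mean at most $2n\beta$, so $\mathbb Ee^{N_i}\le e^{4n\beta}$. Markov's inequality gives $N_i\le4n\beta+\lambda$ for all $i$, except with probability $me^{-\lambda}$. Substituting $n\ge B/(8m)$ yields (6). □

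### A.3 Active-family properties

Let $\mathcal N_\ell=\{S:\eta_\ell\Delta(S)\le8\Lambda\}$. Call $\boldsymbol\theta$ *$\ell$-accurate* if $\eta_\ell\kappa k\|\boldsymbol\theta-\boldsymbol\mu\|_\infty\le\Lambda/2$.

**Lemma 2 (Gibbs tails).** *Suppose that $\boldsymbol\theta$ is $\ell$-accurate and $\mathcal N_\ell\subseteq\mathcal C$. Let $S\sim p_{\ell,i}^{\boldsymbol\theta,\mathcal C}$.*

(i) *We have $\mathbb P(S\notin\mathcal N_\ell)\le e^{-\lambda}$.*

(ii) *If stage $\ell$ is nonterminal and $i\in S_0$ for some $S_0\in\mathcal N_{\ell+1}$, then $\mathbb P(i\notin S)\le e^{-\lambda}$.*

*Proof.* Replacing $\boldsymbol\theta$ by $\boldsymbol\mu$ changes the difference of two exponents in (2) by at most $\Lambda$.

For (i), compare any $S\notin\mathcal N_\ell$ with an optimal super arm, which lies in $\mathcal C$. The difference of their exponents is at most $-8\Lambda+\Lambda+6\Lambda=-\Lambda$.

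For (ii), we have $\eta_\ell\Delta(S_0)\le4\Lambda$, so $S_0\in\mathcal C$. Compare any $S\not\ni i$ with $S_0$. The difference is at most $4\Lambda+\Lambda-6\Lambda=-\Lambda$.

In each case, the total probability is at most $|\mathcal I|e^{-\Lambda}\le e^{-\lambda}$. □

For a nonterminal stage $\ell$, let $\mathcal E_\ell$ be the event that (6) holds and $\mathcal N_{\ell+1}\subseteq\mathcal C_\ell$. Let $\mathcal E_0$ be the sure event.

**Proposition 2 (Good event).** *For every nonterminal stage $\ell$, we have $\mathbb P(\mathcal E_\ell^c)\le1/(2T)$. On $\mathcal E_\ell$, both $\widehat{\boldsymbol\mu}_\ell$ and $\boldsymbol\mu_\ell^\circ$ are $(\ell+1)$-accurate, and, in the notation of stage $\ell+1$,*
$$p_{\ell+1}^{\boldsymbol\mu_\ell^\circ,\mathcal C_\ell}/\widehat p-1\in\mathcal F .$$

*Proof.* We use $\eta_{\ell+1}\kappa k\le\Lambda^2B_{\ell+1}/P$ and $B_{\ell+1}^2\le9TB_\ell$. The first bound in (6), multiplied by $\eta_{\ell+1}\kappa k$, is at most $6\Lambda^2\sqrt{m\lambda T}/P\le\Lambda/2$. This proves accuracy.

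The second bound in (6), together with $P\ge P_0$, gives
$$x:=\eta_{\ell+1}\kappa k\|\widehat{\boldsymbol\mu}_\ell-\boldsymbol\mu_\ell^\circ\|_\infty\le\frac{12\Lambda^2\sqrt{\lambda T}}P+\frac{72\Lambda^2m\lambda T}{PB_{\ell+1}}\le0.12\rho+0.001\rho\le\frac\rho8 .$$
The ratio of corresponding Gibbs components lies in $[e^{-2x},e^{2x}]$, and so does the ratio of their averages. Since $e^{2x}-1\le4x\le\rho$, membership in $\mathcal F$ follows.

It remains to bound the probability. On $\mathcal E_{\ell-1}$, Lemma 2 applies to the base distribution of stage $\ell$. This includes $\ell=1$, because $\eta_1=0$. The event $\mathcal E_\ell$ can then fail in only three ways.

- The bounds (6) fail. Lemma 1 controls this event.
- Some label in $[m]$ occurs fewer than $n_\ell$ times. By the multiplicative Chernoff bound, this has probability at most $me^{-B_\ell/(16m)}\le me^{-\lambda}$.
- Some survey round has a label $i$ that belongs to a member of $\mathcal N_{\ell+1}$, but $i\notin S_t$. By Lemma 2(ii), this has probability at most $B_\ell e^{-\lambda}$.

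Thus $\mathbb P(\mathcal E_{\ell-1}\setminus\mathcal E_\ell)\le2B_\ell e^{-\lambda}$. Summing over the stages up to $\ell$ gives $\mathbb P(\mathcal E_\ell^c)\le2Te^{-\lambda}=1/(2T)$. □

### A.4 Tracking the correction

Fix a stage $\ell\ge2$ with $N\le\min\{B_\ell,T\}$ rounds. Throughout this subsection, condition on the whole table and on all randomness of earlier stages, including the auxiliary variables of Lemma 1. Then $\widehat p$, $\mathcal F$, and every $R_t$ are fixed. Put $g_t=R_t-\widehat p(R_t)$, so that $\|g_t\|_\infty\le1$.

**Lemma 3 (Sequential tracking).** *For every $f\in\mathcal F$,*
$$\mathbb E\sum_{t=1}^N\langle f-f_t,g_t\rangle\le\frac{\rho^2}{2b}+\frac{bT}2+5\rho\sqrt{m\lambda T}.$$

*Proof.* Write
$$\langle f-f_t,g_t\rangle=\langle f-f_t,\psi_t\rangle+\langle f-\bar f_t,g_t-\psi_t\rangle+\langle\bar f_t-f_t,g_t-\psi_t\rangle .$$
The third term is nonpositive, because $\psi_t=\operatorname{sign}(\bar f_t-f_t)$ and $|g_t|\le1$.

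For the first term, clipping cannot increase the distance to $f$. Hence, pointwise,
$$(f_{t+1}-f)^2\le(f_t-f)^2-2b\psi_t(f-f_t)+b^2 .$$
Summing over $t$ and averaging under $\widehat p$ bounds its total by $\rho^2/(2b)+bT/2$.

For the second term, we use the standard bound for exponential weights. With $K$ experts, rate $a$, and gains in $[-y,y]$, the regret over $N$ rounds is at most $(\log K)/a+ay^2N/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Here $|y_t|\le3\rho$ and $\log|\mathcal F|\le m\lambda$. Since $y_t$ is linear, every sample path satisfies
$$\sum_t\big(y_t(f)-y_t(\bar f_t)\big)\le\frac{m\lambda}a+\frac92a\rho^2T\le5\rho\sqrt{m\lambda T}.$$
A round is a survey round with probability $1/2$, and then $S_t\sim\widehat p$. The function $f-\bar f_t$ is determined by earlier rounds and has mean zero under $\widehat p$. Therefore, given the earlier rounds, $y_t(f)-y_t(\bar f_t)$ has mean $\langle f-\bar f_t,g_t-\psi_t\rangle$. Taking expectations finishes the proof. □

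**Proposition 3 (Batched tracking).** *Formula (3) defines a distribution bounded by $2\widehat p$. For every $f\in\mathcal F$, the distribution $q=(1+f)\widehat p$ satisfies*
$$\mathbb E\sum_{t=1}^N\big(q(R_t)-R_t(S_t)\big)\le P/4+\Xi .$$

*Proof.* We have $\|f_t\|_\infty\le\rho\le1/8$ and $\|f_{t+1}-f_t\|_\infty\le b$. On the shifted grid,
$$\|\widetilde f_t-f_{\sigma(t)+1}\|_\infty\le bD\sum_{j=1}^{D-1}\frac1j\le bD\lambda\le\frac18 .$$
So $\|\widetilde f_t\|_\infty\le1/4$ on both grids, which proves the first claim.

Given $U$ and the earlier rounds, $S_t$ has law $\widehat p\cdot(1+\widetilde f_t-\widehat p(\widetilde f_t))$. The quantity to be bounded is therefore
$$\Gamma=\mathbb E\sum_t\langle f-\widetilde f_t,g_t\rangle.$$

*Shifted grid.* The sequence $(f_s)$ depends only on the labels and the survey actions, so it is independent of $U$. For $1\le s<t$,
$$\mathbb P(\sigma(t)\ge s)=\min\{1,(t-s)/D\}.$$
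Averaging (5) over $U$ thus gives $\sum_{s<t}(f_{s+1}-f_s)=f_t$. Consequently, $\Gamma=\mathbb E\sum_t\langle f-f_t,g_t\rangle$.

If $\rho=P/(8B_\ell)$, then $\Gamma\le2\rho N\le P/4$. Otherwise $\rho=\rho_\star$, and Lemma 3 gives
$$\Gamma\le6\rho\sqrt{m\lambda T}+4\lambda D\rho_\star^2\le P/4+12\lambda\rho_\star^2T/M .$$

*Fixed grid.* Here $\|\widetilde f_t\|_\infty\le\rho$, so again $\Gamma\le P/4$ if $\rho=P/(8B_\ell)$. Otherwise, combine Lemma 3 with $\|\widetilde f_t-f_t\|_\infty\le b(D-1)$ to get
$$\Gamma\le5\rho\sqrt{m\lambda T}+\tfrac32\rho_\star\sqrt{DT}\le P/4+3\rho_\star T/\sqrt M .\qquad\square$$

### A.5 Proof of the main theorem

*Proof of Theorem 1.* Proposition 1 gives the number of batches. Each round contributes at most $1$ to either regret, so stage 1 contributes at most $\lceil P\rceil$. Fix a stage $\ell\ge2$. All sums below run over its rounds.

**Pseudo-regret.** On $\mathcal E_{\ell-1}$, Lemma 2(i) and Proposition 3 show that $S_t\notin\mathcal N_\ell$ with conditional probability at most $2e^{-\lambda}$. Members of $\mathcal N_\ell$ have gap at most $8P/B_\ell$. The stage therefore contributes at most
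$$8P+2Te^{-\lambda}+T\,\mathbb P(\mathcal E_{\ell-1}^c)\le9P .$$

**Reward of the ideal policy.** Let $p^\circ=p_\ell^{\boldsymbol\mu^\circ_{\ell-1},\mathcal I}$. This distribution is independent of $\mathbf Z$, so Assumption 2 gives $\mathbb E\,p^\circ(R_t)=\mathbb E\,p^\circ(r_{\boldsymbol\mu})$. By Lemma 2(i) and Proposition 2,
$$\mathbb E\sum_t\big(\mathrm{OPT}-p^\circ(R_t)\big)=\mathbb E\sum_tp^\circ(\Delta)\le8P+1 .$$

**Comparison with the ideal policy.** Let $q=p_\ell^{\boldsymbol\mu^\circ_{\ell-1},\mathcal C_{\ell-1}}$. On $\mathcal E_{\ell-1}$, each component of $q$ is the corresponding component of $p^\circ$ conditioned on an event of probability at least $1-e^{-\lambda}$. Hence $|p^\circ(R_t)-q(R_t)|\le e^{-\lambda}$.

Both $\mathcal E_{\ell-1}$ and $q$ are determined by the variables conditioned on in Section A.4. By Proposition 2, we may apply Proposition 3 to $q$ on this event. We obtain
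$$\mathbb E\sum_t\big(p^\circ(R_t)-R_t(S_t)\big)\le P/4+\Xi+1 .$$

The reward regret of the stage is thus at most $9P+\Xi$. Summing over at most $L$ stages proves the theorem. □

## B PROOFS FOR THE LOWER BOUND

Let $\Phi$ be the standard normal distribution function. Put $\varphi=2\Phi-1$ and $\omega=\sqrt{2/\pi}$. If $X\sim N(x,\varsigma^2)$, then $\mathbb E\operatorname{sign}X=\varphi(x/\varsigma)$. Moreover,
$$|\varphi(x)-\omega x|\le\omega|x|^3/6. \tag{7}$$

### B.1 The hard tables

**Lemma 4 (Two perturbations).** *If the problem has a nonlinear tie, there are $\epsilon\in(0,1]$ and laws $\mathsf Q^{x,y}$ on $\{0,1\}^m$, affine in $(x,y)\in[-1,1]^2$, with the following properties.*

(i) *$\mathsf Q^{x,0}$ is a product law, and the coordinate means of $\mathsf Q^{x,y}$ do not depend on $y$.*

(ii) *The mean of $G$ under $\mathsf Q^{x,y}$ is $\epsilon(x+y)$.*

(iii) *Under $\mathsf Q^{x,y}$, no super arm outside $\{A,A'\}$ has a larger mean reward than $A'$.*

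*Proof.* Choose a coordinate $i$ in which $r_{\boldsymbol\theta}(A)-r_{\boldsymbol\theta}(A')$ has nonzero derivative at $\boldsymbol\theta^0$. Let $\chi_1$ be the signed measure $\partial_{\theta_i}\mathsf Q_{\boldsymbol\theta}$ at $\boldsymbol\theta^0$, scaled so that $\sum_z\chi_1(z)G(z)=1$. Adding a multiple of $\chi_1$ to $\mathsf Q_{\boldsymbol\theta^0}$ only shifts the parameter $\theta_i$.

Let $\chi_2$ be the component of $G$ orthogonal to the affine functions under the counting inner product. It is nonzero, so we can scale it to have $\sum_z\chi_2(z)G(z)=1$. Adding a multiple of $\chi_2$ changes neither the total mass nor any coordinate mean.

Set $\mathsf Q^{x,y}=\mathsf Q_{\boldsymbol\theta^0}+\epsilon(x\chi_1+y\chi_2)$. The law $\mathsf Q_{\boldsymbol\theta^0}$ has full support, and all super arms outside $\{A,A'\}$ are strictly suboptimal under it. Any sufficiently small $\epsilon$ therefore works. □

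Partition the horizon into blocks $(s_{j-1},s_j]$, where $0=s_0<\dots<s_J=T$. Fix parameters $\delta,u$ with
$$0<\delta\le u\le\tfrac14,\qquad Ju^2\delta^2T\le\tfrac1{16}. \tag{8}$$
Put $W=u/\delta\ge1$ and $\gamma=u\delta$, and define
$$\iota_j=s_{j-1}+\gamma^2\sum_{j'<j}\iota_{j'}^2 .$$
By induction and (8), $\iota_j\le T+4J\gamma^2T^2\le2T$.

For $\nu\in\mathbb R$, draw independent variables $X_t\sim N(\nu,1)$ for $t\in[T]$ and $H_j\sim N(\gamma\iota_j\nu,1)$ for $j\in[J]$. Set
$$\Sigma_j=\sum_{t\le s_{j-1}}X_t+\gamma\sum_{j'<j}\iota_{j'}H_{j'},\qquad C_j=\operatorname{sign}(H_j-\gamma\Sigma_j).$$
Given these variables, draw the outcome vectors independently, with
$$Z(t)\sim\mathsf Q^{\operatorname{sign}X_t,\,C_j}\quad\text{for }t\text{ in block }j.$$

**Lemma 5 (Admissibility).** *For every fixed $\nu$, this table belongs to $\mathfrak B$, and $Z(t)\sim\mathsf Q^{\varphi(\nu),0}$.*

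*Proof.* For $t$ in block $j$, the variable $X_t$ is independent of $(C_j,Z(1),\dots,Z(t-1))$. Given the latter variables, $Z(t)$ therefore has law $\mathsf Q^{\varphi(\nu),C_j}$. Lemma 4(i) now yields (1).

Since $\mathbb E\Sigma_j=\iota_j\nu$, the variable $H_j-\gamma\Sigma_j$ is a centered Gaussian. Hence $\mathbb EC_j=0$, and the unconditional law of $Z(t)$ is the product law $\mathsf Q^{\varphi(\nu),0}$. □

### B.2 Cancelling the learner's information

Now draw $\nu\sim N(0,\delta^2)$. All expectations in this subsection include this draw. Let $\mathcal G_j$ be generated by the learner's internal randomness, $(X_t,Z(t))_{t\le s_{j-1}}$, and $(H_{j'})_{j'<j}$.

**Lemma 6 (Posterior cancellation).** *For every block $j$,*
$$\mathbb E\,\big|\,\mathbb E[W\varphi(\nu)+C_j\mid\mathcal G_j]\,\big|\le\tfrac5{48}\omega^2u .$$

*Proof.* The outcomes in $\mathcal G_j$ are generated from its Gaussian variables by a rule that does not involve $\nu$. The likelihood is thus proportional to $\exp(\nu\Sigma_j-\iota_j\nu^2/2)$. The posterior of $\nu$ is $N(\widehat\nu,v)$, where
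$$v=(\delta^{-2}+\iota_j)^{-1},\qquad\widehat\nu=v\Sigma_j .$$
Given $\mathcal G_j$, the variable $H_j-\gamma\Sigma_j$ is therefore Gaussian with mean
$$\gamma\iota_j\widehat\nu-\gamma(\delta^{-2}+\iota_j)\widehat\nu=-W\widehat\nu .$$
Its variance is $\varsigma^2=1+\gamma^2\iota_j^2v\le1+2\gamma^2T\le9/8$. Thus $\mathbb E[C_j\mid\mathcal G_j]=-\varphi(W\widehat\nu/\varsigma)$, with $0\le1-1/\varsigma\le1/16$.

Applying (7) to both terms gives
$$\big|\mathbb E[W\varphi(\nu)+C_j\mid\mathcal G_j]\big|\le\frac{\omega W|\widehat\nu|}{16}+\frac{\omega W}6\mathbb E\big[|\nu|^3\mid\mathcal G_j\big]+\frac{\omega W^3|\widehat\nu|^3}6 .$$
We have $\mathbb E|\nu|=\omega\delta$ and $\mathbb E|\nu|^3=2\omega\delta^3$. By Jensen's inequality, these also bound the corresponding moments of $\widehat\nu$. The expectation of the right side is at most
$$\omega^2u\Big(\frac1{16}+\frac{\delta^2}3+\frac{u^2}3\Big)\le\frac5{48}\omega^2u.\qquad\square$$

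**Lemma 7 (Weighted regret).** *Let $K=0$ if the policy has a fixed grid whose batches are the blocks. Otherwise, let $K=M(h-1)$, where $h$ bounds the block lengths. Under (8),*
$$(W-1)\overline{\mathcal R}+\mathcal R\ge\epsilon\,(uT/5-2K).$$

*Proof.* Let $\xi_t=\mathbb 1\{S_t=A\}$, and let $j(t)$ be the block of round $t$. Given $\nu$, $C_{j(t)}$, the earlier outcomes, and the learner's randomness, $Z(t)$ has law $\mathsf Q^{\varphi(\nu),C_{j(t)}}$. By Lemma 4(iii), scoring every action other than $A$ as if it were $A'$ cannot increase either regret. By Lemmas 4(ii) and 5, $\mathrm{OPT}-r_{\boldsymbol\mu}(A')=\epsilon\varphi(\nu)_+$. Averaging over $\nu$ gives
$$\overline{\mathcal R}\ge\epsilon\sum_t\mathbb E\big[\varphi(\nu)_+-\xi_t\varphi(\nu)\big],\qquad \mathcal R\ge\epsilon\sum_t\mathbb E\big[\varphi(\nu)_+-\xi_t(\varphi(\nu)+C_{j(t)})\big].$$
Consequently,
$$(W-1)\overline{\mathcal R}+\mathcal R\ge\epsilon\sum_t\mathbb E\big[W\varphi(\nu)_+-\xi_t(W\varphi(\nu)+C_{j(t)})\big]. \tag{9}$$
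By symmetry and (7),
$$W\,\mathbb E\varphi(\nu)_+\ge\tfrac12\omega^2u(1-\delta^2/3)\ge\tfrac{47}{96}\omega^2u.$$

For $t$ in block $j$, let $\xi_t'=\xi_t$ if $t$ is in the same batch as round $s_{j-1}+1$, and let $\xi_t'=0$ otherwise. That batch's length and actions are chosen by time $s_{j-1}$, so $\xi_t'$ is $\mathcal G_j$-measurable. Lemma 6 gives
$$\mathbb E\big[\xi_t'(W\varphi(\nu)+C_j)\big]\le\tfrac{10}{96}\omega^2u .$$

The two indicators differ only in blocks that are split by a batch endpoint, and they agree in the first round of every block. Thus $\sum_t|\xi_t-\xi_t'|\le K$ on every sample path. Replacing $\xi_t$ by $\xi_t'$ changes the sum in (9) by at most $K(W\,\mathbb E|\varphi(\nu)|+1)\le2K$. Since $\frac{37}{96}\omega^2>\frac15$, the claim follows. □

### B.3 Proofs of the theorem and corollaries

*Proof of Theorem 2.* We choose $u$ as a decreasing function of $\delta$:
$$u(\delta)=\frac1{640M\delta^2T}\ \text{ for an adaptive grid},\qquad u(\delta)=\frac1{16\delta\sqrt{MT}}\ \text{ for a fixed grid}.$$
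Suppose that $\delta\le u(\delta)\le1/4$.

For a fixed grid, let the blocks be the batches, so that $J\le M$ and $K=0$. For an adaptive grid, use blocks of length $h=\lceil uT/(20M)\rceil\le T$, with a possibly shorter last block. Then $J\le2T/h\le40M/u$ and $2K\le uT/10$. In both cases (8) holds, and Lemma 7 gives
$$(u/\delta-1)\,\overline{\mathcal R}+\mathcal R\ge\epsilon uT/10. \tag{10}$$

Let $\delta_0$ solve $u(\delta_0)=\delta_0$. It equals $(640MT)^{-1/3}$ for an adaptive grid and $\frac14(MT)^{-1/4}$ for a fixed grid, so $\delta_0\le1/4$. At $\delta=\delta_0$, inequality (10) reads $\mathcal R\ge\epsilon\delta_0T/10$. This proves the first term of each maximum.

Next take $\delta=20P/(\epsilon T)$. Since $P\ge\sqrt T$, we have $u(\delta)\le1/4$. If $\delta\le\delta_0$, then $\delta\le u(\delta)$, and (10) gives
$$\mathcal R\ge\epsilon uT/10-uP/\delta=\epsilon u(\delta)T/20 .$$
If $\delta>\delta_0$, then $u(\delta)<\delta_0$, so the same bound follows from $\mathcal R\ge\epsilon\delta_0T/10$. Substituting the value of $\delta$ proves the second term of each maximum. □

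*Proof of Corollary 2.* Corollary 1 gives the upper bounds. For the terms involving $M$, apply Theorem 2 to two-pair coverage and add $m-4$ unused base arms.

For the remaining term, let $\mathcal I$ consist of the $m$ singletons, with $R(\{i\},z)=z_i$. When $2\le m\le T$, every sequential policy has regret $\Omega(\sqrt{mT})$ on some instance with independent Bernoulli outcomes (Auer et al., 2002, Theorem 5.1 and its proof). Both problems are monotone, and all the tables used satisfy (1). Comparing the terms involving $M$ with $\sqrt{mT}$ gives the batch complexities. □

*Proof of Corollary 3.* With $\xi_t=\mathbb 1\{S_t=A\}$, we have $R_t(S_t)=R_t(A')+\xi_tG(Z(t))$. If $G$ is affine, then (1) gives
$$\mathbb E[\xi_tG(Z(t))]=\mathbb E[\xi_t]\,\big(r_{\boldsymbol\mu}(A)-r_{\boldsymbol\mu}(A')\big).$$
The two regrets coincide, and Theorem 1 applies with $P=P_0$ and $M=4L$.

Suppose that $G$ is not affine. The multilinear function $F(\boldsymbol\theta)=r_{\boldsymbol\theta}(A)-r_{\boldsymbol\theta}(A')$ takes both signs at vertices of the cube, and hence at interior points. Move from an interior point with $F>0$ to one with $F<0$, changing one coordinate at a time. On some segment, $F$ passes from a positive value to a nonpositive value. It is affine and nonconstant on that segment, so it has a zero in $(0,1)^m$ with a nonzero partial derivative. This zero is a nonlinear tie, and the claim follows from Theorem 2 and Corollary 1. □
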